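# SHARP LIMITS OF LOCAL A POSTERIORI ERROR ESTIMATION FOR AN ELLIPTIC OPTIMAL CONTROL PROBLEM WITH DISTRIBUTED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional majorant of Gaevskaya, Hoppe, and Repin bounds the control error on every Lipschitz domain using only the Friedrichs constant. We determine, up to constant factors, the best efficiency index of any guaranteed estimator assembled from indicators that read the data within distance $r$ and are invariant under a change of sign. We consider lowest order elements, discrete data, and quasi-uniform meshes of size $h$. The worst case is taken over all Lipschitz polygons or polyhedra with a given bound on the Friedrichs constant. If this bound and the control cost equal one, and $100h\le r\le c_0$, the best index has the order
$$\min\Big\{\frac1{r^2},\ \frac{\log(r/h)}{r\sqrt{\log(1/h)}}\Big\}\ \text{ in two dimensions},\qquad \min\Big\{\frac1{r^2},\ \frac1{\sqrt{rh}}\Big\}\ \text{ in three dimensions}.$$
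Thus, for a fixed number of element layers, the majorant has the optimal order in three dimensions. In the plane it can be improved by a factor of order $\sqrt{\log(1/h)}$ and by no more. We also obtain the sharp dependence on the control cost.

**AMS subject classifications.** 65N15, 65N30, 49M25

## 1. Introduction

The energy norm of a finite element error is, up to data oscillation, equivalent to a sum of local indicators, with constants that depend only on the shape of the elements [17]. Weaker norms are harder to estimate, because an error generated in one part of the domain pollutes the others [1]. On convex domains, duality still leads to local $L_2$ estimators [5, 6]. On a given nonconvex polygon, one can attach weights to the reentrant corners [11, 18], or bound the Aubin–Nitsche constant of the mesh by solving a global eigenvalue problem [9, 12]. Dual weighted methods use an additional global solution [2].

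The same difficulty arises in optimal control, since the control is naturally measured in a weak norm. The usual remedy is to estimate the control error together with the energy errors of the state and the adjoint state; see [8] and its references.

Functional estimates [16] were introduced into this subject by Gaevskaya, Hoppe, and Repin; we refer to [7], and to [13, 19] for extensions. The majorant in [7] bounds the control error in the norm given by the excess of the cost. It holds on all Lipschitz domains and involves a single global constant. However, it charges the whole energy error of the state to the control. For Galerkin approximations one expects the effect of this error to be of higher order. This raises the question of how much can be gained if the estimate is to remain local and guaranteed on all domains.

In this paper, we answer this question for the state and control spaces used in [7], on quasi-uniform meshes in two and three dimensions. Theorem 2.2 gives the order of the best worst-case efficiency index among estimators built from sign-invariant indicators of a given range. The lower bound allows the estimator to know the whole domain and mesh, so it covers all geometric weights and precomputed constants. The matching estimator uses no global information except a bound for the Friedrichs constant.

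The extremal domains vary with $h$. Section 7 shows that a translation-invariant sum of indicators over a fixed number of layers, if it is guaranteed on all domains, suffers the same loss already on a cube. The works cited above analyze particular estimators. We know of no earlier lower bound for this whole class, or of an earlier logarithmic gain valid on all polygons.

## 2. Problem statement and main result

Let $n\in\{2,3\}$ and let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2(\Omega)$, and $\|\cdot\|_B$ for the $L_2$ norm on a set $B$. Let $G=(-\Delta)^{-1}:L_2(\Omega)\to H^1_0(\Omega)$, and let $C_\Omega$ be the best constant in $\|w\|\le C_\Omega\|\nabla w\|$, $w\in H_0^1(\Omega)$.

**Problem P.** For $y^d\in H^1_0(\Omega)$, $u^d,f\in L_2(\Omega)$, and $a>0$, minimize
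$$J(y,u)=\frac12\|\nabla(y-y^d)\|^2+\frac a2\|u-u^d\|^2\qquad\text{subject to}\quad y=G(u+f).$$

By [7, Section 2], the solution $(\bar y,\bar u)$ satisfies
$$\bar u=\xi(\bar y),\qquad \xi(y):=u^d+a^{-1}(y^d-y).\tag{2.1}$$

Fix $a,L,h>0$ and $\sigma\in(0,1/5]$, and put
$$\ell:=\min\{L,\sqrt a\}.$$
A conforming simplicial mesh $\mathcal T$ of a domain $\Omega$ is *admissible* if $C_\Omega\le L$ and each element has diameter at most $2h$ and contains a ball of radius $\sigma h$. The letters $c,C$ denote positive constants that depend only on $\sigma$.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions and $U_h$ the space of piecewise constants. Let $\Pi_k$ be the $L_2$ projection onto discontinuous piecewise polynomials of degree $k$. An *instance* is an admissible mesh together with data $y^d\in Y_h$ and $u^d,f\in U_h$, so there is no data oscillation. Its discrete solution $(y_h,u_h)$ minimizes $J$ over $Y_h\times U_h$ subject to
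$$(\nabla y_h,\nabla\psi_h)=(u_h+f,\psi_h)\qquad\forall\psi_h\in Y_h.\tag{2.2}$$
The discrete optimality condition is
$$u_h=\Pi_0\,\xi(y_h).\tag{2.3}$$

We measure the error by
$$E:=[u_h-\bar u],\qquad [v]^2:=\|\nabla Gv\|^2+a\|v\|^2 .$$
This is $\sqrt2$ times the combined norm in [7, Proposition 5.1]. Thus $E^2/2$ is the excess of the true cost of $u_h$ over the optimal cost.

**DEFINITION 2.1.** Put $X=(y^d,u^d,f,y_h,u_h)$. An *estimator of range $r$* is a quantity
$$\mathcal E=\Psi\big((\eta_x(X))_{x\in\mathbb R^n}\big),$$
where $\eta_x(X)$ depends only on the restriction of $X$ to $\Omega\cap B(x,r)$ and satisfies $\eta_x(-X)=\eta_x(X)$. The indicators $\eta_x$ may take values in any set. Both $\eta_x$ and $\Psi$ may depend arbitrarily on $\Omega$, $\mathcal T$, and $a$.

Residual estimators, local averaging estimators, and majorants with locally equilibrated fluxes have range $O(h)$. This remains true if they are given any weights determined by the geometry.

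Let $I(r)$ be the infimum of all $I$ for which some estimator of range $r$ satisfies
$$E\le\mathcal E\le I\,E\qquad\text{for all instances}.$$
For $t\ge4h$ define
$$\theta(t):=\begin{cases}\log(t/h),&n=2,\\ t/h,&n=3,\end{cases}\qquad
\omega(t):=\begin{cases}\min\big\{L/t,\ \theta(t)/\sqrt{\theta(\ell)}\big\},&n=2,\\[2pt] \min\big\{L/t,\ \sqrt{\theta(t)}\big\},&n=3.\end{cases}$$

**THEOREM 2.2.** *There is a constant $c_0>0$ such that, whenever $100h\le r\le c_0\ell$,*
$$c\,\frac{\ell}{r}\,\omega(r)\ \le\ I(r)\ \le\ C\,\frac{\ell}{r}\,\omega(r).$$

The two inequalities are proved in Section 5.

## 3. The error and its transformation

Define
$$s:=G(u_h+f)-y_h,\qquad \rho:=u_h-\xi(y_h),\qquad \eta_s:=\|\nabla s\|,\qquad \eta_c:=\sqrt a\,\|\rho\|.$$
By (2.2), $(\nabla s,\nabla\psi_h)=0$ for all $\psi_h\in Y_h$. We also use the residual estimator
$$\eta_R^2:=h^2\|u_h+f\|^2+h\sum_{F\ \mathrm{interior}}\|\,[\![\partial_\nu y_h]\!]\,\|_F^2 ,$$
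where $F$ denotes a face and $[\![\cdot]\!]$ the jump across it. Since $u_h+f$ is piecewise constant, the standard residual bounds [17, Chapter 1] give
$$c\,\eta_s\le\eta_R\le C\eta_s .\tag{3.1}$$

Let $\|p\|_*:=\|(a+G)^{-1/2}p\|$. As $0\le G\le C_\Omega^2$ on $L_2(\Omega)$,
$$(a+C_\Omega^2)^{-1/2}\|p\|\le\|p\|_*\le a^{-1/2}\|p\|.\tag{3.2}$$

**PROPOSITION 3.1.** *We have $E=\|a\rho+s\|_*$. In particular,*
$$E\le\eta_c+\sup_{g\ne0}\frac{(\nabla s,\nabla Gg)}{[g]} .\tag{3.3}$$

*Proof.* Put $v=u_h-\bar u$ and $e=y_h-\bar y$. By (2.1),
$$s=Gv-e,\qquad e=a(\rho-v),\qquad\text{and so}\qquad (a+G)v=a\rho+s.\tag{3.4}$$
The identity follows because $[v]=\|(a+G)^{1/2}v\|$. For (3.3), use (3.2) and $\|s\|_*=\sup_g(s,g)/[g]$. □

For later use, note that $\|\nabla Gg\|\le\min\{[g],L\|g\|\}$ and $\|g\|\le[g]/\sqrt a$. Hence
$$\max\{\|\nabla Gg\|,\ \ell\|g\|\}\le\frac{\ell}{\sqrt a}\,[g].\tag{3.5}$$

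**PROPOSITION 3.2.** *If $h\le\sqrt a$, then every instance satisfies*
$$h\,\eta_s\le C\sqrt a\,E,\qquad \eta_c\le CE .$$

*Proof.* Put $w=s-\Pi_1s$. Since $\rho$ is piecewise affine, (3.4) gives
$$\|w\|\le a\|v\|+Ch\|\nabla Gv\|\le C\sqrt a\,E .\tag{3.6}$$
The multiplicative trace inequality and $\|\nabla w\|_T\le C\|\nabla s\|_T$ imply
$$W^2:=\|w\|^2+h\sum_{T\in\mathcal T}\big\|w|_T\big\|_{\partial T}^2\le C\big(\|w\|^2+h\,\eta_s\|w\|\big).$$

By nodal averaging [10, Theorem 2.2], every piecewise affine $q$ has an approximation $\psi_h\in Y_h$ with $\|q-\psi_h\|^2\le Ch\sum_F\|[\![q]\!]\|_F^2$. Here the sum includes the boundary faces, on which the jump means the trace. Take $q=\Pi_1s$. Since $s\in H_0^1(\Omega)$, we have $[\![q]\!]=-[\![w]\!]$. With the discrete trace inequality for $q-\psi_h$, this gives
$$\|s-\psi_h\|^2+h\sum_F\|s-\psi_h\|_F^2\le CW^2 .$$
Galerkin orthogonality, elementwise integration by parts, and (3.1) now yield
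$$\eta_s^2=(\nabla s,\nabla(s-\psi_h))\le Ch^{-1}\eta_RW\le Ch^{-1}\eta_sW .$$
Thus $h^2\eta_s^2\le C(\|w\|^2+h\eta_s\|w\|)$, and therefore $h\eta_s\le C\|w\|$. The first assertion follows from (3.6).

By (2.3), $\Pi_0\rho=0$. Hence $a\rho=(1-\Pi_0)(av+Gv-s)$, and
$$a\|\rho\|\le a\|v\|+Ch(\|\nabla Gv\|+\eta_s)\le C\sqrt a\,E .\qquad\square$$

## 4. Estimates near the boundary

To use (3.3), we need to know how strongly $Gg$ can concentrate near $\Gamma$. Davies [4] obtained estimates of this kind from Hardy's inequality, but our class of domains has no uniform Hardy constant. Step 1 below is the classical capacity argument [14]. Step 2 gives the additional logarithm in the plane.

Write $d(x)=\operatorname{dist}(x,\Gamma)$. We use two elementary properties of $\omega$:
$$\omega(Kt)\le2\sqrt K\,\omega(t)\quad(K\ge1,\ t\ge4h),\qquad\quad t/\ell\le\omega(t)\quad(4h\le t\le\ell).\tag{4.1}$$
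For $n=3$ they are immediate. For $n=2$ they follow from $\theta(t)\ge1$, which gives $\theta(Kt)\le(1+\log K)\theta(t)$ and $\theta(t)^2/\theta(\ell)\ge(1+\log(\ell/t))^{-1}$.

**PROPOSITION 4.1.** *Let $\Omega$ carry an admissible mesh. Let $g\in L_2(\Omega)$, $z=Gg$, and $A=\|\nabla z\|+\ell\|g\|$. For $4h\le t\le\ell/3$,*
$$t^{-1}\|z\|_{\{d<3t\}}+\|\nabla z\|_{\{d<3t\}}+t\,\|\nabla^2z\|_{\{d>t\}}+t\,\|g\|\le C\,\omega(t)A .$$

*Proof.* The function $z$ is continuous on $\bar\Omega$ and vanishes on $\Gamma$. Extend $z$ and $g$ by zero. We first show that
$$\|z\|_{\{d<t\}}\le C\,t\,\omega(t)A\qquad\text{for all }t\ge4h.\tag{4.2}$$
The Friedrichs inequality gives $\|z\|\le LA$, so only the second entry of the minimum defining $\omega$ has to be treated.

Let $\{x_i\}$ be a maximal $t$-separated subset of $\Gamma$. The balls $B(x_i,2t)$ cover $\{d<t\}$, and the balls $B_i=B(x_i,4t)$ have bounded overlap. Each $x_i$ lies on a boundary face $F_i\subset\bar B(x_i,2h)$, which contains an $(n-1)$-dimensional ball of radius $\sigma h$.

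*Step 1.* Let $m(\varrho)$ be the mean of $z$ over $\partial B(x_i,\varrho)$. Since $z=0$ on $F_i$, scaling gives
$$m(2h)^2\le Ch^{2-n}\|\nabla z\|^2_{B(x_i,2h)}.$$
Radial integration and the Poincaré inequality give
$$|m(2t)-m(2h)|^2\le C\|\nabla z\|^2_{B(x_i,2t)}\int_{2h}^{2t}\varrho^{1-n}d\varrho,\qquad \|z-m(2t)\|_{B(x_i,2t)}\le Ct\|\nabla z\|_{B(x_i,2t)}.$$
Combining these bounds and summing over $i$, we obtain
$$\|z\|^2_{\{d<t\}}\le Ct^2\theta(t)A^2 .\tag{4.3}$$
This proves (4.2) if $n=3$, and also if $n=2$ and $t\ge\ell$.

*Step 2.* Let $n=2$ and $t\le\ell$. Test $-\Delta z=g$ with $\varphi z(z^2+\varepsilon^2)^{-1/2}$, where $0\le\varphi\in C_c^\infty(\mathbb R^2)$, and let $\varepsilon\to0$. This gives Kato's inequality:
$$\mu:=\Delta|z|+|g|\quad\text{is a nonnegative measure on }\mathbb R^2 .\tag{4.4}$$
With $\gamma_\varrho(x)=e^{-|x|^2/\varrho^2}$, put
$$\Sigma(\varrho):=\varrho^{-2}\|\gamma_\varrho*\mu\|_{\mathbb R^2}^2=\frac\pi2\iint e^{-|x-x'|^2/(2\varrho^2)}\,d\mu(x)\,d\mu(x').$$
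Since $\mu\ge0$, the function $\Sigma$ is nondecreasing. Convolution with $\gamma_\varrho$ has the Fourier multiplier $\pi\varrho^2e^{-\varrho^2|\mathbf k|^2/4}$, and $\int_0^\infty\varrho\, e^{-\varrho^2|\mathbf k|^2/2}d\varrho=|\mathbf k|^{-2}$. Plancherel's theorem therefore gives
$$\Sigma(t)\log\frac{3\ell}t\le\int_0^{3\ell}\Sigma(\varrho)\frac{d\varrho}{\varrho}\le C\big(\|\nabla|z|\,\|^2+\ell^2\|g\|^2\big)\le CA^2.\tag{4.5}$$

Let $G_i$ be the Green operator of the disc $B_i$. By the Poisson–Jensen formula,
$$|z|=H_i+G_i|g|-G_i\mu\qquad\text{in }B_i,$$
where $H_i\ge0$ is harmonic. On $F_i$ we have $z=0$, and hence $H_i\le G_i\mu$. The mean over $F_i$ of the Green function of $B_i$ is at most $C\theta(t)$, wherever the pole lies. By Harnack's inequality, $H_i\le C\theta(t)\mu(B_i)$ on $B(x_i,2t)$. Consequently,
$$\sup_{B(x_i,2t)}|z|\le C\theta(t)\mu(B_i)+Ct\|g\|_{B_i}.$$

Bounded overlap gives $\sum_i\mu(B_i)^2\le C\Sigma(t)$. Also $t^2\|g\|^2\le(t/\ell)^2A^2\le CA^2/\log(3\ell/t)$. By (4.5),
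$$\|z\|_{\{d<t\}}^2\le Ct^2\frac{\theta(t)^2}{\log(3\ell/t)}A^2 .$$
Together with (4.3), this proves (4.2), because $\max\{\theta(t),\log(3\ell/t)\}\ge\theta(\ell)/2$.

*Step 3.* Let $t\le\ell/3$. By (4.1), $t\|g\|\le\omega(t)A$. Caccioppoli's inequality gives
$$\|\nabla z\|_{\{d<3t\}}\le C\big(t^{-1}\|z\|_{\{d<4t\}}+t\|g\|\big).$$
So (4.1) and (4.2) bound the first two terms of the assertion. For $t_j=2^jt$, $j\ge0$, interior regularity gives
$$\|\nabla^2z\|_{\{t_j<d\le2t_j\}}\le Ct_j^{-2}\|z\|_{\{d<3t_j\}}+C\|g\|_{\{t_j/2<d<3t_j\}} .$$
The first term on the right is at most $C2^{-j/2}t^{-1}\omega(t)A$. Squaring and summing over $j$ completes the proof. □

## 5. Two-sided estimates for the efficiency index

### 5.1. Upper estimate

Let $t=r/3$. For $x\in\mathbb R^n$ define
$$\zeta(x):=\sup_w\frac{(u_h+f,w)-(\nabla y_h,\nabla w)}{\|\Delta w\|}=\sup_w\frac{(\nabla s,\nabla w)}{\|\Delta w\|}.$$
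The supremum is over nonzero $w\in H_0^1(\Omega)$ with $\Delta w\in L_2(\Omega)$ that vanish outside a compact subset of $B(x,t)$. It is zero if there are no such $w$. The function $\zeta$ is lower semicontinuous. Put
$$\eta_\Gamma^2:=t^{-n}\int_{\{x\in\mathbb R^n:\ d(x)<2t\}}\zeta(x)^2dx,\qquad 
\mathcal E_r:=\eta_c+C_1\frac{\ell\,\omega(r)}{r\sqrt a}\,\big(h\eta_R+\eta_\Gamma\big).$$
This is an estimator of range $r$. Its only global information about the domain is $L$.

**PROPOSITION 5.1.** *Let $100h\le r\le\ell$. For a suitable $C_1=C_1(\sigma)$, every instance satisfies*
$$E\le\mathcal E_r\le C\frac\ell r\,\omega(r)\,E .$$

*Proof.* Let $g,z,A$ be as in Proposition 4.1. Let $\varphi_x$ be a standard mollifier supported in $B(x,t)$, and put $\chi=\int_{\{d<2t\}}\varphi_x\,dx$. Then $\chi=1$ on $\{d\le t\}$, $\chi=0$ on $\{d\ge3t\}$, and $|\nabla^j\chi|\le Ct^{-j}$ for $j=1,2$.

The function $(1-\chi)z$ belongs to $H^2(\Omega)$ and vanishes near $\Gamma$. Subtract its nodal interpolant and use Galerkin orthogonality and Proposition 4.1:
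$$|(\nabla s,\nabla((1-\chi)z))|\le Ch\eta_s\|\nabla^2((1-\chi)z)\|\le Ch\eta_s\,t^{-1}\omega(t)A.\tag{5.1}$$

For the other part of $z$, we have
$$\|\Delta(\varphi_xz)\|\le Ct^{-n}\big(\|g\|_{B(x,t)}+t^{-1}\|\nabla z\|_{B(x,t)}+t^{-2}\|z\|_{B(x,t)}\big).$$
The Cauchy–Schwarz inequality, Fubini's theorem, and Proposition 4.1 give
$$|(\nabla s,\nabla(\chi z))|\le\int_{\{d<2t\}}\zeta(x)\|\Delta(\varphi_xz)\|\,dx\le C\eta_\Gamma\,t^{-1}\omega(t)A .$$
Since $\omega(t)\le3\omega(r)$, the inequality $E\le\mathcal E_r$ follows from (3.1), (3.3), and (3.5).

Conversely, let $w$ be a test function in the definition of $\zeta(x)$. The Friedrichs inequality on $B(x,t)$ gives $\|w\|\le Ct^2\|\Delta w\|$. By (3.4), $(\nabla s,\nabla w)=(v,w)+(e,\Delta w)$. Thus
$$\zeta(x)\le Ct^2\|v\|_{\Omega\cap B(x,t)}+\|e\|_{\Omega\cap B(x,t)}.$$
Since $t^2\le a$ and $e=a(\rho-v)$, it follows that $\eta_\Gamma\le C\sqrt a\,(E+\eta_c)$. Now apply Proposition 3.2, (3.1), and the inequality $\ell\omega(r)/r\ge1$ from (4.1). □

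*Remark 5.1.* The quantities $\zeta(x)$ are exact local dual norms, and we make no claim about the cost of evaluating them. They are not needed when $r/h$ is bounded; see Section 6.

### 5.2. Lower estimate

We use a cube with small holes whose total capacity is at most of critical size, in the sense of Rauch and Taylor [15] and Cioranescu and Murat [3]. Each hole shelters a source that the discrete equations do not see. Sources of equal sign reinforce each other, whereas alternating sources cancel at distances larger than $r$.

**LEMMA 5.2.** *Let a cube $Q$ of side $D\ge4h$ be divided into $m^n$ equal blocks. Suppose that every block contains the same number, between $1$ and $2^n$, of disjoint closed polyhedral holes $K_j$. Suppose that these lie in the concentric cube of half the side of the block, and that each contains a cube of side $h$. Let the total number of holes be $N\le16\,\theta(D)$.*

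*Let $z=G1$ on $\Omega=Q\setminus\bigcup_jK_j$, extended by zero. Then $\mu=\Delta z+1$ is a nonnegative measure on $Q$, supported on the holes, and*
$$\mu(Q)\ge c\,D^nN/\theta(D).$$

*Proof.* Rescale so that $D=1$. Since $z\ge0$, positivity of $\mu$ follows as in (4.4). Choose a cube of side $h$ in each hole, and let $\nu$ be the uniform probability density on their union. Let $G_Q$ be the Green operator of $Q$. Since $z$ vanishes on the holes,
$$0=\int_Qz\nu\,dx=\int_Q\nu\,G_Q1\,dx-\int_QG_Q\nu\,d\mu .$$
A fixed proportion of the holes lies at distance at least $1/8$ from $\partial Q$. Hence the first integral on the right is at least $c$.

The holes in the block containing a point $x$ contribute at most $C\theta(1)/N$ to $G_Q\nu(x)$. All other holes are at distance at least $1/(4m)$ from $x$. In both dimensions, the Green function is at most $C/|x-x'|$. Summing over the blocks shows that these holes contribute at most $C$. Thus $G_Q\nu\le C\theta(1)/N$, which proves the lemma. □

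Below, the *Kuhn mesh* is the triangulation of $\mathbb R^n$ cut out by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$. Its elements satisfy our size and shape conditions. We write $\Phi$ for the fundamental solution of $-\Delta$.

**PROPOSITION 5.3.** *If $c_0$ is small enough and $100h\le r\le c_0\ell$, there are two instances on one admissible mesh, with right-hand sides $f$ and $f'$, such that:*

(i) *$y^d=u^d=y_h=u_h=0$ in both instances;*

(ii) *on every ball of radius $r$, either $f'=f$ or $f'=-f$;*

(iii) *their errors satisfy $E\ge c\,\dfrac\ell r\,\omega(r)\,E'>0$.*

*Proof. Step 1: the construction.* Put
$$D_0=\min\{L,\ \ell\sqrt{\theta(\ell)}\}\quad(n=2),\qquad\qquad D_0=L\quad(n=3).$$
Let $M$ be the largest even integer not exceeding $\min\{D_0/(20r),\,2\theta(D_0)^{1/n}\}$. For $c_0\le1/40$ we have $M\ge2$. Let $\Lambda$ be the largest multiple of $h$ not exceeding $D_0/M$, and set $D=M\Lambda$ and $N=M^n$. Then
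$$\Lambda\ge19r,\qquad \frac{D_0}2\le D\le D_0,\qquad c\min\{(D/r)^n,\theta(D)\}\le N\le16\,\theta(D).\tag{5.2}$$

Choose a multiple $b$ of $h$ in $[2r,3r]$ and put $x^0=(b,\dots,b)$. In the cell $Q_0=(0,\Lambda)^n$, define an L-shaped hole and a set in its notch:
$$K_0=x^0+h\Big(\big([0,2]\times[-1,0]\ \cup\ [1,2]\times[0,1]\big)\times[0,1]^{n-2}\Big),$$
$$S_0=x^0+h\Big(\{0\le x_2\le x_1\le1\}\times[0,1]^{n-2}\Big).$$
Both lie in $B(x^0,3h)$. Give $Q_0\setminus K_0$ the Kuhn mesh. The set $S_0$ is a union of elements, and all its mesh vertices lie on $\partial K_0$.

Reflect the cell and its mesh repeatedly in the hyperplanes $x_i\in\Lambda\mathbb Z$ until the cube $Q=(-\Lambda,(M-1)\Lambda)^n$ is filled. This gives copies $K_j$, $S_j$, $x^j$ for $0\le j<N$. The domain $\Omega=Q\setminus\bigcup_jK_j$ is Lipschitz and has $C_\Omega\le D\le L$, so the resulting mesh is admissible. Lemma 5.2 applies with blocks of side $2\Lambda$.

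Let $\varepsilon_j=\pm1$ be the checkerboard signs of the cells, with $\varepsilon_0=1$. Take $y^d=u^d=0$ and
$$f=\sum_j\mathbf 1_{S_j},\qquad f'=\sum_j\varepsilon_j\mathbf 1_{S_j}.$$
Every function in $Y_h$ vanishes on every $S_j$. Hence $(0,0)$ satisfies (2.2) and has zero cost, which proves (i). Distinct sets $S_j$ are more than $2r$ apart, which proves (ii).

In both instances $\rho=0$, and the state errors are $s=Gf$ and $s'=Gf'\neq0$. By Proposition 3.1 and (3.2), $E'>0$ and
$$\frac E{E'}\ge\Big(\frac a{a+D^2}\Big)^{1/2}\frac{\|s\|}{\|s'\|}.\tag{5.3}$$

*Step 2: alternating signs.* Let $s_0\in H_0^1(Q_0\setminus K_0)$ solve $-\Delta s_0=\mathbf 1_{S_0}$. Its extension by odd reflections is $s'$. Thus $\|s'\|=\sqrt N\,\|s_0\|_{Q_0\setminus K_0}$.

The translate $S_0-he_2$ lies in $K_0$. The potential $\Phi*(\mathbf 1_{S_0}-\mathbf 1_{S_0-he_2})$ has a density of mean zero, so by scaling it is bounded by $Ch^2$ in absolute value. It differs from $s_0$ by a harmonic function in $Q_0\setminus K_0$. The maximum principle gives $0\le s_0\le Ch^2$.

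Let $V$ be the Green function of the orthant $(0,\infty)^n$ with pole $x^0$. Comparison with the Green function of $B(x^0,r)$ gives $V\ge c\,r^{2-n}\theta(r)$ on $B(x^0,3h)$. Outside this ball $s_0$ is harmonic. By the maximum principle,
$$s_0\le Ch^2r^{n-2}\theta(r)^{-1}V\qquad\text{in }Q_0\setminus K_0 .$$
The method of images gives $V=O(|x|^{2-2n})$ at infinity. Hence $V$ is square integrable, and by scaling its $L_2$ norm equals $Cb^{2-n/2}$. Therefore
$$\|s'\|\le C\sqrt N\,h^2\,r^{n/2}/\theta(r).\tag{5.4}$$

*Step 3: equal signs.* Let $z$ and $\mu$ be as in Lemma 5.2. The function $z+|x-x^j|^2/(2n)$ is positive and harmonic in $B(x^j,6h)\setminus K_j$. This is a connected set of fixed shape. Apply Harnack's inequality to a ball inside $S_j$ and the shell $4h\le|x-x^j|\le5h$. On the shell, this gives
$$z\le Ch^{-n}\int_{S_j}z\,dx+Ch^2 .$$
Let $\varphi$ be a smooth cutoff equal to one on $B(x^j,4h)$ and supported in $B(x^j,5h)$, with $|\Delta\varphi|\le Ch^{-2}$. Then
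$$\mu(K_j)=\int(\varphi+z\Delta\varphi)\,dx\le Ch^n+Ch^{-2}\int_{S_j}z\,dx .$$
Sum over $j$ and use Lemma 5.2:
$$(s,1)=(f,z)\ge Nh^2\big(cD^n/\theta(D)-Ch^n\big).$$
The last term is absorbed when $c_0$ is small. Since $|\Omega|\le D^n$,
$$\|s\|\ge cNh^2D^{n/2}/\theta(D).\tag{5.5}$$

*Step 4: comparison.* Since $D\ge\ell/2$, we have $D\sqrt{a/(a+D^2)}\ge c\ell$. By (5.3)–(5.5),
$$\frac E{E'}\ge c\,\frac\ell r\,R,\qquad R:=\sqrt N\Big(\frac Dr\Big)^{n/2-1}\frac{\theta(r)}{\theta(D)} .$$
For $n=3$, (5.2) gives $R\ge c\min\{D/r,\sqrt{r/h}\}\ge c\,\omega(r)$.

For $n=2$, it gives $R\ge c\min\{D/r,\sqrt{\theta(D)}\}\,\theta(r)/\theta(D)$. If $D/r\le\sqrt{\theta(D)}$, then $\theta(r)=\theta(D)-\log(D/r)\ge\theta(D)/2$. In either case,
$$R\ge c\min\big\{D/r,\ \theta(r)/\sqrt{\theta(D)}\big\}.$$
The choice of $D_0$ ensures $\theta(D)\le2\theta(\ell)$. It also ensures that either $D\ge L/2$ or
$$\frac Dr\ge\frac12\sqrt{\theta(\ell)}\ge\frac{\theta(r)}{2\sqrt{\theta(\ell)}} .$$
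Thus $R\ge c\,\omega(r)$ again, and (iii) is proved. □

*Proof of Theorem 2.2.* The upper bound is Proposition 5.1. For the lower bound, take the instances of Proposition 5.3. By (i) and (ii), every estimator of range $r$ has the same value $\mathcal E$ on both. If it is guaranteed and has index $I$, then $E\le\mathcal E\le IE'$, and (iii) applies. □

*Remark 5.2.* Definition 2.1 needs some restriction such as sign invariance, since otherwise the indicators could transmit all the data to $\Psi$. If $\mathcal E^2$ is a sum of indicators of range $r$, this restriction can be dropped. In that case (ii) gives $\mathcal E(f)^2+\mathcal E(-f)^2=\mathcal E(f')^2+\mathcal E(-f')^2$, and the same lower bound follows.

## 6. Consequences for the functional majorant

For $\tau\in H(\Omega,\operatorname{div})$ put
$$\eta(\tau):=\|\tau-\nabla y_h\|+C_\Omega\|\operatorname{div}\tau+u_h+f\| .$$
Then $\min_\tau\eta(\tau)=\eta_s$; see [7, (4.2)]. After optimization of its scalar parameter, the estimate [7, (5.9)] reads
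$$E^2\le\eta(\tau)^2+\eta_c^2 .\tag{6.1}$$
With the optimal flux, its efficiency index is at most $C\sqrt a/h$ when $h\le\sqrt a$, by Proposition 3.2. Remark 7.1 shows that this order is attained. Define
$$I_0:=\frac{\ell}{h\sqrt{\log(\ell/h)}}\quad(n=2),\qquad\qquad I_0:=\frac\ell h\quad(n=3).$$

**COROLLARY 6.1.** *Let $h\le\ell/12$. For every instance and every $\tau\in H(\Omega,\operatorname{div})$,*
$$E\le\eta_c+\kappa\,\eta(\tau),\qquad 
\kappa=\begin{cases}\dfrac{C_2\,\ell}{\sqrt{a\log(\ell/h)}},&n=2,\\[8pt] \ell/\sqrt a,&n=3,\end{cases}\tag{6.2}$$
*where $C_2=C_2(\sigma)$. The minimum of the right-hand side over $\tau$ is at most $CI_0E$.*

*Moreover, for each fixed $k\ge100$ and $kh\le c_0\ell$, the best index $I(kh)$ lies between two multiples of $I_0$ that depend only on $k$ and $\sigma$.*

*Proof.* For $n=3$, (6.2) follows from (3.3) and (3.5). For $n=2$, use the cutoff $\chi$ from the proof of Proposition 5.1 with $t=4h$. The derivation of (5.1) remains valid, and Proposition 4.1 gives $\|\nabla(\chi z)\|\le C\omega(4h)A$. Hence
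$$|(\nabla s,\nabla z)|\le C\eta_s\,\omega(4h)A\le C\eta_sA/\sqrt{\log(\ell/h)} .$$
Now (6.2) follows from (3.3) and (3.5). The bound $CI_0E$ follows from Proposition 3.2. The last assertion is Theorem 2.2 with $r=kh$. □

Thus a change of one scalar weight gives the majorant the best worst-case order available to estimators of range $O(h)$. If $a\le L^2$, then (6.1) already has this order in three dimensions, and in the plane it misses it by the factor $\sqrt{\log(\ell/h)}$.

*Remark 6.1.* The proof of (6.2) uses only (2.2). It therefore holds for arbitrary data and any approximate control with its Galerkin state. We have not evaluated the constants $C_1$ and $C_2$.

## 7. An example on the cube

An estimator that knows the domain to be convex can use $H^2$ regularity. We finally consider estimators that, like (6.1), have no global information except the Friedrichs bound.

Call $\mathcal E^2=\sum_T\eta_T^2$ a *$k$-layer sum* if the following conditions hold. Each $\eta_T$ is computed by one translation-invariant rule, which may involve $h$, $a$, and $L$. The rule reads the domain, the mesh, and $X$ only within distance $kh$ of the barycenter of $T$. It returns zero if $X$ vanishes there.

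**PROPOSITION 7.1.** *For every $k\ge1$ there is $c_k>0$ with the following property. Let $h\le c_k\ell$, and let a $k$-layer sum satisfy $\mathcal E\ge E$ on all instances. Then, on every lattice cube with side in $[\ell/2,L]$ and the Kuhn mesh, there is an instance with $\mathcal E\ge c_kI_0E>0$.*

*Proof.* First take mesh size one. For $n=2$, let
$$f_0=\operatorname{sign}\big(x_1x_2(x_1-x_2)\big)$$
on the six triangles at the origin, and put $H=(x_1-x_2)(x_1^2+4x_1x_2+x_2^2)$. For $n=3$, put $H=(x_1-x_2)(x_2-x_3)(x_1-x_3)$ and let $f_0=\operatorname{sign}H$ on $[0,1]^3$. In both cases set $f_0=0$ elsewhere.

Each vertex belongs to equally many elements with $f_0=1$ and with $f_0=-1$. Hence $f_0$ is orthogonal to all continuous piecewise affine functions. The polynomial $H$ is harmonic and $\int f_0H\,dx>0$; for $n=2$ the integral equals $1$.

It follows that $V_0=\Phi*f_0$ does not have compact support, since otherwise $\int f_0H\,dx=0$. So the expansion of $V_0$ at infinity has a nonzero leading homogeneous term. After changing the sign of $f_0$ if necessary, we find a closed unit lattice cube $K$, at distance more than $2k+4$ from the support of $f_0$, with $v_k:=\min_KV_0>0$.

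Now return to mesh size $h$. On the given cube take $y^d=u^d=0$ and $f=f_0((\cdot-x^*)/h)$, where $x^*$ is a lattice point nearest to the center. Then $y_h=u_h=0$. Denote the error and the estimator of this instance by $E_\square>0$ and $\mathcal E_\square$. Since $f$ is orthogonal to $Y_h$, and $\|\nabla^2Gg\|\le\|g\|$ on a cube, we have
$$|(Gf,g)|=|(f,Gg)|\le Ch^2\|f\|\,\|g\|.$$
Thus
$$E_\square\le Ch^{2+n/2}/\sqrt a .\tag{7.1}$$

For comparison, put $m=\lfloor\theta(\ell)^{1/n}\rfloor$. Take a cube $Q$ of side $D\in[\ell/2,\ell]$ consisting of $N=m^n$ equal lattice blocks. Let $x^j$ be a lattice point nearest to the center of block $j$. Remove the holes $K_j=x^j+hK$, and take $y^d=u^d=0$ and
$$f=\sum_jf_j,\qquad f_j=f_0((\cdot-x^j)/h).$$
Again $y_h=u_h=0$. For small $h/\ell$, an indicator that sees one source sees neither another source nor the boundary. Hence the estimator of this instance equals $\sqrt N\,\mathcal E_\square$.

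Measure lengths in units of $D$, so that $D=1$ and $a\ge1$. Let $z,\mu$ be as in Lemma 5.2. Then $\mu(Q)\ge c$. With $\mu_j=\mu|_{K_j}$, the function
$$z+\Phi*\mu_j+|x-x^j|^2/(2n)$$
is harmonic in $B(x^j,1/(3m))$. On the boundary of this ball it is bounded by $C(1+m\mu(K_j))$. Hence the Hessian of $z+\Phi*\mu_j$ on the support of $f_j$ is bounded by $Cm^2(1+m\mu(K_j))$.

The function $f_j$ is orthogonal to affine functions, and $\Phi*f_j\ge v_kh^2$ on $K_j$. Therefore
$$-(f_j,z)\ge v_kh^2\mu(K_j)-Ch^{n+2}m^2\big(1+m\mu(K_j)\big).$$
Since $h^nm^{n+2}\to0$ as $h/\ell\to0$, summation gives $|(Gf,1)|=|(f,z)|\ge c\,v_kh^2$ for small $h/\ell$. By (3.2), the error of this instance is at least $c\,v_kh^2/\sqrt a$.

The estimator is guaranteed, so $\mathcal E_\square\ge c\,v_kh^2/\sqrt{aN}$. Together with (7.1), and in the original units, this gives
$$\frac{\mathcal E_\square}{E_\square}\ge c\,v_k\frac{(D/h)^{n/2}}{\sqrt N}\ge c_kI_0 .\qquad\square$$

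*Remark 7.1.* For the instance on the cube, (3.1) gives $\eta_s\ge ch^{1+n/2}$. By (7.1), the efficiency index of (6.1) is then at least $c\sqrt a/h$ for every choice of $\tau$.
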